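# ENUMERATION FROM AMBIGUOUS FINITE ATTRIBUTE GRAMMARS: POLYNOMIAL SETUP AND LAS VEGAS STEP TIME LINEAR IN THE BIT LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bārzdiņš and Sarkans showed how to enumerate the language of an unambiguous grammar with finite-valued synthesized attributes, spending time $O(|w|)$ on each word $w$ after a linear setup. We remove the assumption of unambiguity. After a polynomial setup, a randomized algorithm that never errs spends time $O(|w|)$ on each word if the alphabet is fixed, and $O(|w|+\log|G|)$ in general, where $|G|$ is the volume of the grammar. These bounds hold for all steps at once with probability at least $1-2^{-|G|}$. A deterministic version takes time $O(|w|+\log^{c}|G|)$ per word. Words up to a given length $n$ can also be output in order, with setup time and memory polynomial in $|G|$ and $n$.

## 1 Introduction

Inductive synthesis searches a space of functional descriptions, and whatever is known about the target should be used to shorten the search. Bārzdiņš and Sarkans [1] proposed to express such knowledge by an attribute grammar and to enumerate its language. Their main theorem concerns unambiguous grammars $G$ with synthesized attributes over a finite domain. It gives setup time $O(|G|)$ and time $O(|w_i|)$ for the $i$th word $w_i$.

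Incomplete knowledge, however, leads to ambiguous grammars. Suppose that $f(3,4)=5$ and that the expression for $f$ may contain unknown constants. We write $\square$ for such a constant and ask for all expressions that fit the example under some choice of constants. With all values restricted to $D=[0..10]$, the grammar is as follows.

| Productions | Attributes | Conditions |
|---|---|---|
| $S\leftarrow E$ | $a_S\leftarrow a_E$ | $a_S=5$ |
| $E\leftarrow(E\circ E)$, for $\circ\in\{+,-,*\}$ | $a_E\leftarrow a_{E_1}\circ a_{E_2}$ | |
| $E\leftarrow x$ | $a_E\leftarrow3$ | |
| $E\leftarrow y$ | $a_E\leftarrow4$ | |
| $E\leftarrow C_d$, for $d\in D$ | $a_E\leftarrow a_{C_d}$ | |
| $C_d\leftarrow\square$ | $a_{C_d}\leftarrow d$ | |

The word $((x+\square)-\square)$ has six acceptable inference trees, and longer words can have exponentially many. Listing trees and discarding repeated words therefore does not give a linear step time.

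We show that over a fixed alphabet the step time $O(|w_i|)$ can nevertheless be kept, with a constant independent of the grammar. The setup becomes polynomial. The algorithm uses random bits, which affect only its speed, and the step bound holds with probability at least $1-2^{-|G|}$. An arbitrary alphabet costs an additive $O(\log|G|)$ per step, and determinism costs an additive power of $\log|G|$.

For unambiguous grammars, linear step time has also been obtained in other settings, for example in [2]. The published methods for ambiguous input that we know of have a step time that grows polynomially with the input size. This applies to Dömösi's lexicographic enumeration [3] and to nondeterministic automata [4]. It applies even to a DNF with $m$ terms and $n$ variables, where Capelli and Strozecki [5] obtain average step time $O(nm^{1-\log_32})$. The step time in [6] is polynomial in the number of words already output. Removing ambiguity beforehand can cause a doubly exponential growth of the grammar [7].

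Closest in method are the output-sensitive matrix multiplication of Abboud, Bringmann, Fischer and Künnemann [8] and the work of Bringmann, Fischer and Wang [9], who use such products to list projected trees. Our Lemmas 2 and 3 adapt known techniques of this kind. The new steps are the alignment of different inference trees (Lemma 4), the ordered search (Lemma 5), and the treatment of exponentially long words (Lemma 7).

## 2 Main Theorems

A *finite attribute grammar* is a context-free grammar together with a finite domain $D$. Terminals may carry constant values from $D$. Every production has a partial function, which computes the value of its left-hand side from the values on its right-hand side, and a condition on the result. An inference tree is *acceptable* if all its values are defined and all conditions hold. The language $L(G)$ consists of the words with at least one acceptable tree. Functions and conditions are given as tables, and the *volume* $|G|\ge2$ is the total size of the description.

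An enumeration has *setup time* $T$ and *step times* $T_i$ if it outputs $w_1$ by time $T+T_1$ and each later $w_i$ within time $T_i$ after $w_{i-1}$. We use a unit-cost RAM with integer arithmetic, random bits and initially zero memory. Registers hold numbers polynomially bounded in the input size and the elapsed time.

Let $\sigma\ge2$ bound the number of terminals, and define the *price* of a word by
$$\|w\|=|w|+\min(\log|G|,\ |w|\log\sigma).$$
The empty word is counted as having length 1. The price is at most proportional to the bit length of $w$.

**Theorem 1.** *There is a randomized algorithm that takes any finite attribute grammar $G$, ambiguous or not, and always enumerates $L(G)$ without repetitions. Its setup time is $|G|^{O(1)}$. With probability at least $1-2^{-|G|}$, its $i$th step time is $O(\|w_i\|)$ for all $i$ simultaneously. For a fixed alphabet this is $O(|w_i|)$.*

*Proof.* As in [1], take the pairs (nonterminal, value) as new nonterminals. Turn every table row that agrees with the terminal constants and satisfies its condition into a production, and add a new start symbol. Convert the result to Chomsky normal form without useless symbols, treating the empty word separately. This takes polynomial time. Let $L$ be the resulting language, and let $g=|G|^{O(1)}$ bound $|G|$, the number of terminals and the size of the new grammar. We write $w(i,j]$ for the part of $w$ in positions $i+1,\dots,j$.

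We first enumerate the words of one length, and then combine the lengths. Repetitions will be removed by multiplying thin matrices. The following version of Coppersmith's algorithm [11] rests on Schönhage's identity [10]. The idea of computing only the products that are needed is from [12]; see also [13]. We include a proof because the exact logarithmic factor matters here.

**Lemma 2.** *For each $r\ge2$ there is $M\le(4r)^{20}$ with the following property. After preparation in time $r^{O(1)}$, an $s\times r$ and an $r\times t$ integer matrix with entries polynomially bounded in $r$ can be multiplied in time $O((s+M)(t+M)\log r)$.*

*Proof.* Let $\Omega=\{1,2,3\}^2$ and $\Omega_0=\Omega\cup\{0\}$. Let $I$ consist of three *outer* symbols $1,2,3$ and four *inner* symbols $ij$, where $i,j\in\{1,2\}$. With brackets denoting truth values, define functions on $\Omega_0$ by
$$\begin{aligned}
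\varphi_i(p,q)&=[p=i], & \varphi_{ij}(p,q)&=([p=i]-[p=3])\,[q=j],\\
\psi_j(p,q)&=[q=j], & \psi_{ij}(p,q)&=[p=i]\,([q=j]-[q=3]),
\end{aligned}$$
and $\varphi_i(0)=-1$, $\psi_j(0)=1$, $\varphi_{ij}(0)=\psi_{ij}(0)=0$. Direct substitution gives two facts.

- (a) The sum $\sum_{e\in\Omega_0}\varphi_\alpha(e)\psi_\beta(e)$ is 1 if $\alpha=\beta$ is inner, and 0 otherwise.
- (b) For outer $\alpha,\beta$ and $e\in\Omega$, we have $\varphi_\alpha(e)\psi_\beta(e)=[e=(\alpha,\beta)]$.

Put $k=\lceil\log_4r\rceil$ and $h=20k$. Suppose that for every $k$-subset $J$ of $\{1,\dots,h\}$ we have a $3^{h-k}\times4^k$ matrix $P_J$ and a $4^k\times3^{h-k}$ matrix $Q_J$. A string $\alpha\in I^h$ with inner symbols exactly at $J$ names an entry $x(\alpha)$ of $P_J$ and an entry $y(\alpha)$ of $Q_J$. For all other strings put $x(\alpha)=y(\alpha)=0$. For $e\in\Omega_0^h$ define
$$\hat x(e)=\sum_\alpha x(\alpha)\prod_l\varphi_{\alpha_l}(e_l),\qquad \hat y(e)=\sum_\beta y(\beta)\prod_l\psi_{\beta_l}(e_l).$$
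Fix $e_l=(p_l,q_l)\in\Omega$ for $l\notin J$, and sum $\hat x(e)\hat y(e)$ over the coordinates in $J$. By (a), a pair $\alpha,\beta$ contributes only if the two strings have equal inner symbols on $J$. Their remaining symbols must then be outer. By (b), the sum is the entry of $P_JQ_J$ in row $(p_l)$ and column $(q_l)$.

There are $Z_j=\binom hj9^{h-j}$ strings $e$ with $j$ zeros. For $1\le j\le k$ we have $Z_{j-1}/Z_j=9j/(h-j+1)<1/2$. Only strings with at most $k$ zeros are needed, and there are at most $2Z_k$ of them.

Compute $\hat x$ and $\hat y$ one coordinate at a time. The $l$th array is indexed by the strings in $\Omega_0^l\times I^{h-l}$ with at most $k$ zeros. Since $|I|\le|\Omega|$, it has at most $2Z_k$ entries.

Form the final sums in the same way, writing $*$ for a coordinate that has been summed. Now the $l$th array is indexed by the strings in $(\Omega\cup\{*\})^l\times\Omega_0^{h-l}$ with at most $k$ symbols outside $\Omega$. In both computations every entry is obtained from at most ten entries of the preceding array.

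Thus all $Z_k$ entries of the products $P_JQ_J$ cost $O(hZ_k)$ operations on polynomially bounded integers. The list of operations is prepared once. For $M=\binom hk3^{h-k}\le4^h$, an $M\times r$ by $r\times M$ product consists of $\binom hk^2$ such blocks, and so costs $O(hM^2)$. Larger products are tiled. □

In the next two lemmas $a$ is any fixed number. Constant factors may depend on $a$, but exponents written as $O(1)$ do not.

**Lemma 3.** *Let $X_t,Y_t$ $(1\le t\le r)$ be sets of integers, each of size at most $R\le r^a$. Then $U=\bigcup_tX_t\times Y_t$ can be listed without repetitions in expected time $O(|U|\log r+Rr^{O(1)})$.*

*Proof.* Rename the elements so that they lie in $\{1,\dots,\rho\}$, where $\rho\le2rR$ is a power of two. Let $P$ and $Q$ be the $\rho\times r$ and $r\times\rho$ incidence matrices. Then $U$ is the set of nonzero positions of the nonnegative matrix $PQ$. We recover its columns by hashing rows (see [8]), using the singleton test of [14].

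A *round* assigns the rows independently and uniformly to some number of buckets. Let $v$ be a column of $PQ$ with the entries already found set to zero. For each bucket compute
$$\mu_e=\sum_{x\text{ in the bucket}}v_xx^e\qquad(e=0,1,2).$$
To do this for all unfinished columns, form the corresponding three combinations of rows of $P$ for each bucket. Multiply them by the unfinished columns of $Q$, using Lemma 2, and subtract the contributions of known entries. By the Cauchy–Schwarz inequality, a bucket holds exactly one nonzero entry if and only if $\mu_0>0$ and $\mu_0\mu_2=\mu_1^2$. In that case we learn its position $\mu_1/\mu_0$ and its value $\mu_0$.

A *pass of width $s$* consists of rounds with $s,s/2,\dots,1$ buckets. A column is finished when the last round gives $\mu_0=0$. Perform passes of widths $1,2,4,\dots,32\rho$, and repeat the last width until all columns are finished.

Consider a column with $k$ nonzero entries and a pass of width $s\ge32k$. Let $\lambda_j$ be the number of its unknown nonzero entries before round $j=0,1,\dots$, divided by the number $s/2^j$ of buckets. Each of these entries shares its bucket with another with probability at most $\lambda_j$. The conditional expectation of $\lambda_{j+1}$ is therefore at most $2\lambda_j^2$.

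If $\lambda_j\le2^{-j-5}$, then by Markov's inequality $\lambda_{j+1}>2^{-j-6}$ has probability at most $2^{-j-3}$. So with probability at least $3/4$ the bound holds in every round. In the last round it means that no entry is unknown. Widths at most double, so the expected sum of the widths in which this column takes part is $O(k+1)$.

During a pass of width $s$, a column has $O(s)$ known entries, because each bucket reveals at most one and there are at most $\rho$ in all. There are $O(\log r)$ rounds. Hence multiplications and subtractions cost $O(s\log r)$ per unfinished column. The remaining work, including the terms with $M$ in Lemma 2, is $O(Rr^{O(1)})$ per pass. The expected number of passes is $O(\log r)$, and summing over the columns gives the bound. □

A *box* for words of length $n$ consists of an interval $(i,j]$, a set $X$ of strings of length $j-i$, and a set $Y$ of *contexts* $(y',y'')$ with $|y'|=i$ and $|y''|=n-j$. It describes the $|X||Y|$ distinct words $y'xy''$. Covering context-free languages by such sets is standard [7]. A *record* of a word is a triple of pointers to stored strings whose concatenation is that word.

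Applying Lemma 3 to each interval separately could produce a word about $n^2$ times. We avoid this by moving the ends of the intervals to positions determined by the word itself.

**Lemma 4.** *Let $m$ exceed $n$ and the number of letters. Given at most $m$ boxes with $|X|,|Y|\le R\le m^a$, we can compute a lexicographically sorted list with one record for each word of their union $U$, in expected time $O(|U|\log m+Rm^{O(1)})$.*

*Proof.* An *occurrence* is a choice of a box, a string $x\in X$ and a context from $Y$. Let $W(z)$ count the occurrences whose word begins with $z$. The contribution of one box to $W(z)$ is the number of strings in $X$ compatible with $z$, times the number of compatible contexts. After the sets have been sorted, binary search evaluates $W(z)$ in time $O(m^3)$.

Call $p$ a *left break* of $w\in U$ if
$$\lfloor\log_mW(w(0,p+1])\rfloor<\lfloor\log_mW(w(0,p])\rfloor .$$
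Along the prefixes of $w$, the function $W$ is nonincreasing and lies between 1 and $mR^2$. So $w$ has at most $2a+1$ left breaks. *Right breaks* $q$ are defined symmetrically, by comparing the counts for the suffixes $w(q-1,n]$ and $w(q,n]$.

List all occurrences of the boxes with $|X|<m^2$ directly. In any other box, let the *head* of $x\in X$ be its shortest prefix with which at most $|X|/m^2$ strings of $X$ begin. Define its *tail* symmetrically.

No head is a proper prefix of another. Deleting the last letter of a head gives one of fewer than $m^2$ strings of that length, so there are at most $m^4$ heads. The same holds for tails. Group the strings of $X$ by head and tail. There are at most $m^9$ groups over all boxes.

Fix a group with head $z$ and tail $z'$, and a context $(y',y'')$ of its box. Look for a left break $p$ with $i\le p<i+|z|$ and a right break $q$ with $j-|z'|<q\le j$. This search depends only on $y'z$ and $z'y''$, so it is done once for the whole group. There are three cases.

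1. *One of the breaks does not exist.* List these occurrences directly. If the left break is missing, then $W(y'z)>W(y')/m$. For a fixed box and context, fewer than $m$ heads have this property, since none extends another. Each head belongs to at most $|X|/m^2$ strings. Thus a box contributes at most $|X||Y|/m\le|U|/m$ such occurrences. Counting all boxes and both sides, this case gives at most $2|U|$ records.

2. *Both exist and $p\ge q$.* The head and the tail cover $x$, so the group has one member. List the occurrence directly. This gives at most $m^9R$ records in all.

3. *Both exist and $p<q$.* The letters in positions $(i,p]$ and $(q,j]$ are common to the group. Move them into the context. The contexts that lead to the same pair $(p,q)$ then form, together with the shortened group, a box with interval $(p,q]$.

For each $(p,q)$, number the strings and contexts of the new boxes, giving equal objects equal numbers. Lemma 3 with $r=m^9$ computes their union $U_{pq}$. Every word of $U_{pq}$ has left break $p$ and right break $q$. Therefore
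$$\sum_{p,q}|U_{pq}|\le(2a+1)^2|U|.$$

We now have $O(|U|+Rm^9)$ records, which refer to $Rm^{O(1)}$ stored strings. Sort all factors of these strings, and give equal factors equal ranks. The boundaries within two records cut both words into at most five pieces, so the ranks allow a comparison in constant time. Sort the records and delete repetitions. □

**Lemma 5.** *For any $n\ge1$, the words of $L$ of length $n$ can be enumerated in lexicographic order without repetitions, with setup time and memory $(gn)^{O(1)}$. With probability at least $1-2^{-g-n}$, every step takes time $O(\log(gn))$ if records are output, and $O(\|w\|)$ if the words $w$ are written out.*

*Proof.* Let $L_u$ be the set of words of length $n$ in $L$ that begin with $u$. The Cocke–Younger–Kasami construction gives a circuit with $O(gn^3)$ gates, each of which generates a set of strings for some interval $(i,j]$. A leaf generates one letter or nothing. Every other gate is the union of two gates with the same interval, or the concatenation of two gates with adjacent intervals. After the leaves that contradict $u$ are emptied, the root generates $L_u$.

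Choose $m=O(gn^3)$ larger than the number of gates, than $g+n$, and than a suitable constant. Let the integer $b\ge4$ bound the exponent of $m$ in Lemma 4, and put $K=m^{b+2}$ and $R=K^2$.

*Visiting a prefix $u$.* Compute sets $X(v)$ for all gates from the leaves upwards. For a leaf, $X(v)$ is the set it generates. For another gate, apply its operation to the sets of its inputs, first cutting each of them down to $K$ strings if it has more. Thus $|X(v)|\le R$. Call $v$ *large* if $|X(v)|\ge K$.

Let $Y(v)$ be the set of contexts in which $v$ appears in derivations from the root. The box formed by $X(v)$ and $Y(v)$ lies in $L_u$. Moreover, the boxes of the root and of the large gates cover $L_u$. Indeed, take a lowest large gate in a derivation, or the root if there is none. No set below it in the derivation was cut down, so the string derived there belongs to its set $X(v)$.

To list $Y(v)$ for a large gate with interval $(i,j]$, make $v$ a leaf generating $\#^{j-i}$, and empty all other leaves inside $(i,j]$. The root now generates exactly the strings $y'\#^{j-i}y''$ with $(y',y'')\in Y(v)$. One pass over the circuit decides whether a prefix extends to such a string. Hence depth-first search finds each next context in time $O(m^3)$.

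List up to $R$ contexts for every large gate. If some gate has $R$ contexts, call $u$ *crowded*. In that case $|L_u|\ge RK=K^3$, and we recursively visit the one-letter extensions of $u$ in alphabetical order. Otherwise all boxes are known, and the visit delivers $L_u$ by Lemma 4.

Starting from the empty prefix, this traversal delivers every word once and in order. The expected time of a visit is $O(Rm^b)=O(K^3/m^2)$, plus $O(\log m)$ for each word it delivers. In parallel with Lemma 4 we list and sort all occurrences directly, and we stop when either method ends. Then no visit takes more than some $T=m^{O(1)}$ steps, and we may assume $T\ge K^3$. Neither the sequence of visits nor the words delivered depend on the random bits.

*Consecutive visits.* Consider consecutive visits that deliver $k$ words. Every visited prefix except the empty one has a crowded parent. At each depth, at most $k/K^3$ crowded prefixes have their whole subtree among these visits. Any other parent of one of the visits lies on the path to the first or the last of them, which accounts for at most $2n$ parents. So there are $O(m^2(k/K^3+1))$ visits, and their expected total time is
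$$O(k\log m+K^3).\tag{1}$$

*Spacing the outputs.* Divide the output into batches of $H=m^3T$ words, followed by a last batch that is shorter and possibly empty. The visits needed to complete one more batch deliver at most $H+T$ words. For the last batch we include all remaining visits. By (1), their expected time is at most $\mu=CH\log m$ for a constant $C\ge1$.

The times of the visits are independent and lie in $[0,T]$. By the Chernoff–Hoeffding bound, their sum exceeds $2\mu$ with probability at most $e^{-\mu/(3T)}\le e^{-m^3/3}$. There are at most $m^m$ batches, so with probability at least $1-2^{-m}$ this never happens.

The setup computes the first batch. Each step outputs one word of the current batch and advances the traversal by $\lceil2C\log m\rceil$ operations, unless the next batch is already complete. If a batch is late, the algorithm waits for it. The data of a visit are kept only while a waiting record refers to them, so the memory is polynomial.

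Writing a word out gives step time $O(n+\log g)$. If $\sigma^n>g$, this is $O(\|w\|)$. Otherwise all words are in the first batch, and a step only copies $n$ letters. □

To combine the lengths, consider a process that writes words of $L$ one after another, with repetitions allowed, and that writes every word eventually. Call a run *steady* if at every moment its elapsed time is at most $T_0+C\sum\|w\|$. The sum is over the distinct words whose writing has begun, $C$ is a known constant, and $T_0$ is a known polynomial in $g$. The following queue argument is standard, as is the interleaving of easy and hard outputs used after it; see [15].

**Lemma 6.** *Such a process can be turned into an enumeration without repetitions, with setup time $O(T_0)$. On every steady run its step times are $O(\|w_i\|)$.*

*Proof.* Filter the written words through a trie, and put the new ones into a queue. This slows the process by a constant factor. The setup simulates $T_0$ operations. Step $i$ continues the simulation until $w_i$ is in the queue, and then until the process halts or its time reaches $T_0+C\sum_{l\le i}\|w_l\|$. It then outputs $w_i$. On a steady run $w_i$ is ready by that time, so the step simulates at most $C\|w_i\|$ operations. □

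*Infinite languages.* Here the freedom of order makes the task easy. In polynomial time we can test whether $L$ is infinite. If it is, we can find derivations $S\Rightarrow^*\alpha A\beta$, $A\Rightarrow^*\gamma A\delta$ and $A\Rightarrow^*x$, with $\gamma\delta$ nonempty, and store them with shared subtrees. The words $z_j=\alpha\gamma^jx\delta^j\beta$ are distinct, and each can be written in time $O(|z_j|)$.

For $j=0,1,\dots$, write $z_j$, and then give $|z_j|$ operations to a second process that runs Lemma 5 for $n=1,2,\dots$. Copy out each word that the second process completes. The words $z_j$ alone make the run steady.

*Finite languages.* The grammar is now acyclic, and the greatest word length $N$ is at most $2^g$. The setups of Lemma 5 may take exponential time, so we need another way to produce long words until those setups have been paid for.

We use the deterministic structure of Mehlhorn, Sundar and Uhrig [16]. It maintains strings under concatenation, splitting and equality tests, without destroying the arguments. Each operation takes time polynomial in the logarithms of the string length and of the number of operations so far.

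Below, both quantities are $2^{O(g)}$, so an operation costs $g^{O(1)}$. By binary search, so do longest common prefixes, longest common suffixes and comparisons. Sets of strings are kept in balanced trees. For every concatenation we remember its two parts, so a string built by concatenations can be written out in linear time.

**Lemma 7.** *Let $\mathcal B,\mathcal C$ be nonempty sets of nonempty strings stored in this way, whose greatest lengths sum to $\ell$. Their concatenation $\mathcal{BC}$ can be listed in stored form, possibly with repetitions, so that at every moment the time used is at most $(1+k\ell^{3/4})g^{O(1)}$. Here $k$ is the number of distinct strings listed so far.*

*Proof.* First list $u\mathcal C$ and $\mathcal Bv$ for one $u\in\mathcal B$ and one $v\in\mathcal C$. Now $k\ge\max(|\mathcal B|,|\mathcal C|)$, which pays for sorting both sets.

The prefix relation makes $\mathcal B$ a forest, which one scan of the sorted list constructs. Split it into chains by joining each node to a child with the most descendants [17]. The prefixes of any word meet at most $1+\log_2|\mathcal B|$ chains. Split $\mathcal C$ likewise under the suffix relation. A word then lies in $\mathcal{PQ}$ for $O(g^2)$ pairs of chains, so it suffices to prove the bound for a single pair $\mathcal P,\mathcal Q$.

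If one of the chains has at most $\ell^{3/4}$ members, list all concatenations. Each word appears at most $\ell^{3/4}$ times.

Otherwise, first list $\mathcal Pv$ for one $v\in\mathcal Q$. These words pay for time $\ell^{3/2}g^{O(1)}$. Let $I$ and $J$ be the sets of lengths in the two chains. A length determines a member of its chain. Call $p$ a *split* of $d$ if $p\in I$ and $d-p\in J$.

Cut $\{1,\dots,\ell\}$ into $O(\sqrt\ell)$ blocks of length $O(\sqrt\ell)$. For each block $F$, compute the sumset $(I\cap F)+J$ by fast polynomial multiplication. This takes time $\ell^{3/2}g^{O(1)}$ in all. The next split of $d$ after a given position can now be found in time $O(\sqrt\ell)$, by scanning at most two blocks and skipping those whose sumset misses $d$.

For each $d\le\ell$, take the least split $p$, if there is one, and list the corresponding word $w$. Let $e\ge p$ be the length of the longest common prefix of $w$ and the longest member of $\mathcal P$. For a later split $p'$, the member of $\mathcal Q$ of length $d-p'$ is a suffix of $w$. Hence $p'$ gives $w$ again exactly when $p'\le e$. Continue in the same way with the least split greater than $e$.

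This loop lists every word of $\mathcal{PQ}$ once, at cost $\sqrt\ell\,g^{O(1)}$ each. The unsuccessful searches cost $O(\ell^{3/2})$ in total. □

Let $(gn)^{d_1}$ bound the setup time in Lemma 5, and put $Z=N(gN)^{d_1}=2^{O(g)}$. For a threshold $n_0=g^{O(1)}$ chosen below, the process has three stages.

*First stage.* Run Lemma 5 for the lengths up to $n_0$. If $N\le n_0$, stop.

*Second stage.* For each nonterminal $A$, compute stored terminal strings $\alpha_A,\beta_A$ such that $S\Rightarrow^*\alpha_AA\beta_A$ and $c_A=|\alpha_A\beta_A|$ is as large as possible. Dynamic programming on the acyclic grammar does this in time $g^{O(1)}$.

Call a string $x$ derived from $A$ *needed* if $c_A+|x|>n_0$. Suppose that a needed string $uv$ arises from a production $A\leftarrow BC$. Then $c_B\ge c_A+|v|$ and $c_C\ge c_A+|u|$, so $u$ and $v$ are needed for $B$ and $C$. The needed strings can therefore be computed from the bottom up, starting with the productions of single letters.

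Keep the needed strings of each nonterminal in classes according to $\lfloor\log_2|x|\rfloor$. For each production $A\leftarrow BC$, apply Lemma 7 to every pair of classes whose greatest lengths have a sum $\ell$ with $c_A+\ell>n_0$. Keep each listed string $x$ if it is needed. In either case, write the word $w=\alpha_Ax\beta_A\in L$, unless this stage has already written it.

If this computation ends within $Z$ operations, then all words longer than $n_0$ have been written, as needed strings of $S$, and the process stops. Otherwise interrupt it after $Z$ operations, finishing any word being written.

*Third stage.* Run Lemma 5 for the lengths $n_0+1,\dots,N$.

It remains to check steadiness. In the second stage each listed string has $|x|>\ell/2$, and hence
$$|w|>\tfrac12(c_A+\ell)\ge\tfrac12\max(\ell,n_0).$$
Lemma 7 is applied at most $g(g+1)^2$ times, and within one application distinct strings $x$ give distinct words $w$. So, apart from writing, the stage has at every moment used time at most
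$$g^{d_2}\Bigl(1+\sum|w|^{3/4}\Bigr).$$
The sum is over the words the stage has begun to write, and $d_2$ is a constant independent of $n_0$. Choose $n_0=2g^{4d_2}$. Then $g^{d_2}|w|^{3/4}\le|w|$, so the time including writing is at most $g^{d_2}+O(\sum|w|)$.

With probability at least $1-\sum_{n\ge1}2^{-g-n}\ge1-2^{-|G|}$, the bounds of Lemma 5 hold for all lengths. In that event the steps of the first and third stages are paid for by the words they write. The setups of the first stage take time $g^{O(1)}$. The setups of the third stage take time at most $Z$, which is no more than the second stage has already used. The run is thus steady, and Lemma 6 completes the proof of Theorem 1. □

As observed in [1], several attributes can be merged into one whose values are tuples. This gives the following.

**Corollary 8.** *Suppose the grammar has $k$ independent synthesized attributes with finite domains, and let $G_j$ be the grammar with the $j$th attribute alone. Then Theorem 1 holds with $|G_1|\cdots|G_k|$ in place of $|G|$. For a fixed alphabet, the step bound does not depend on the attributes.*

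A search is often limited to descriptions of bounded length. Then the order and the memory can be controlled as well.

**Theorem 9.** *Given a finite attribute grammar $G$ and a number $n$, a randomized algorithm always enumerates the words of length at most $n$ without repetitions, by increasing length and lexicographically within each length. Its setup time and memory are $(|G|n)^{O(1)}$. With probability at least $1-2^{-|G|}$, all step times are $O(\|w_i\|)$. If a word may be output as three pointers to stored strings, they are $O(\log(|G||w_i|))$.*

*Proof.* Perform the setups of Lemma 5 for all lengths up to $n$ in advance, and discard the lengths that have no words. Then run the enumerations in turn. □

Random bits can be avoided at the cost of a larger additive term.

**Theorem 10.** *For an absolute constant $c$, the enumerations of Theorems 1 and 9 can be performed deterministically with step time $O(|w_i|+\log^c|G|)$. The setup times, and the memory in Theorem 9, remain polynomial in the same parameters.*

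*Proof.* Randomness enters only in Lemma 3. We give a deterministic version of it, in the same notation, with time $O(|U|\log^cr+Rr^{O(1)})$.

Take a prime $p=O(rR)$ greater than $\rho$ and $r$. Over a field, one can multiply by a transposed Vandermonde matrix of order $s$ with distinct nodes, or solve a system with it, in $s\log^{O(1)}s$ operations [18]. Use this to compute $VP$ modulo $p$, where $V=(x^e)$ with $0\le e<\rho$ and $1\le x\le\rho$.

Suppose that for each column $y$ we know a set $S_y$ containing its nonzero positions, with $\sum_y|S_y|\le2|U|+\rho$. For each power of two $s$, apply Lemma 2 to the first $s$ rows of $VP$ and the columns of $Q$ with $s/2<|S_y|\le s$. This yields the sums $\sum_{x\in S_y}x^e(PQ)_{xy}$ modulo $p$ for all $e<|S_y|$. Solving these systems recovers $PQ$, whose entries are smaller than $p$.

The sets $S_y$ are found by the recursion of [8]. Identify the elements $2x-1$ and $2x$ in all sets $X_t$. This halves the number of rows and does not enlarge the union. Solve the smaller problem, and take both preimages of each position found. The recursion ends with a single row after $O(\log r)$ levels, which gives the claimed time.

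Lemmas 4 and 5 now hold deterministically, with $\log^cm$ in place of $\log m$. Since $\log^cm=O(n+\log^c|G|)$, the rest of the argument applies with the price $|w|+\log^c|G|$. □

## 3 Examples

Consider first the grammar with unknown constants from the introduction, with an arbitrary finite domain $D$. It has eight terminals and volume $O(|D|^2)$. Theorem 1 enumerates its words with setup time $|D|^{O(1)}$ and, with the stated probability, step time $O(|w_i|)$. The obvious way to make it unambiguous is to use the set of attainable values as the attribute, and that domain has $2^{|D|}$ elements.

Ambiguity also arises when we know only that at least one of several hypotheses is true. Given grammars $G_1,\dots,G_k$ for these hypotheses, we rename their nonterminals apart and add productions $S\leftarrow S_j$. The setup time is polynomial in the sum of their volumes. A description that fits many of the hypotheses is output only once.

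The third example consists of the words of length $2n$ over $\{a,b\}$ that contain two letters $a$ at distance $n$. This language has a grammar of size $O(\log n)$, while every unambiguous grammar for it has size $2^{\Omega(n)}$ [7]. Applied to the small grammar, Theorem 1 has setup time $\log^{O(1)}n$ and step bound $O(n)$.

The last example shows why a linear setup would be hard to retain. For Boolean $n\times n$ matrices $P$ and $Q$, let the nonterminal $C_i$ derive the binary code of $i$, of length $\lceil\log_2(n+1)\rceil$. Take the productions
$$S\leftarrow A_tB_t,\qquad A_t\leftarrow C_i\ \text{ if }P_{it}=1,\qquad B_t\leftarrow C_j\ \text{ if }Q_{tj}=1.$$
The volume is $O(n^2)$, and the words encode the nonzero positions of $PQ$. Linear setup time with linear step time would therefore give Boolean matrix multiplication in time $O(n^2\log n)$. No such algorithm is known.

## 4 Conclusion

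Over a fixed alphabet, unambiguity is not needed for linear step time, provided that a polynomial setup and an exponentially small probability of delay are allowed. The degree of our polynomial is very large, so the algorithm is not practical in its present form. For grammars known to be unambiguous, the linear setup of [1] remains preferable. We leave open how small the degree can be made, and whether step time $O(|w_i|)$ can be reached deterministically or for alphabets of unbounded size.
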